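# Near-Optimal and Trapped Activation Functions: The Landscape of Variational Activation Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—Can a good activation function be found by local search? A recent variational theory selects the activation of a frozen network by minimizing empirical risk plus $\lambda$ times a Sobolev penalty, and leaves the landscape open for small $\lambda$. We show that the order of the penalty governs the answer. Take the $H^1$ penalty, a finite data set, a convex loss, a standard base activation, and an affinely wired network of any depth and any widths whose predictions are read from its last layer. Then every local minimizer is nearly optimal: its excess risk tends to zero with $\lambda$, uniformly, and is $O(\lambda)$ when the optimal risk is attained. From every activation, a non-increasing path leads to a level of the same order. The theorem covers Kolmogorov–Arnold networks, and it extends to joint training with the weights when the inputs are distinct and the matrices after the first have full row rank. No higher order has this property: for every $m>1$ and a ReLU or GELU base, some deep network has, at every $\lambda$, a strict local minimizer of the $H^m$ problem that is no better than a constant predictor. For $H^2$ this happens with three hidden layers. With two hidden layers, such full-rank matrices, distinct first-layer pre-activations, a smooth base and squared loss, every stable critical point of bounded energy has risk $O(\lambda^{1/3})$. If the base is analytic, gradient flow reaches such a point from a generic start. Yet for almost all labels and small $\lambda$, the same problem has at least as many critical points as the training set has partitions.**

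***Index Terms*—activation functions, loss landscapes, calculus of variations, hidden convexity, splines, minimax methods, Kolmogorov–Arnold networks**

## I. Introduction

The variational theory of [1] freezes the weights of a network and chooses its activation $\sigma=\sigma_{\rm base}+s$ by minimizing

$$J_\lambda(\sigma)=\mathcal L(\sigma)+\frac\lambda2\|s\|_{H^m(\mathbb R)}^2, \tag{1}$$

where $\mathcal L$ is the empirical risk and $m=2$. The critical points are *self-consistent* splines, whose knots are the pre-activations that they themselves generate. The uniqueness theorem and the algorithm of [1] need $\lambda$ so large that the penalty dominates the curvature of the risk. The landscape below that threshold is left open there, together with joint training and the Kolmogorov–Arnold case.

Small $\lambda$ is the regime in which the activation is really redesigned. There the unknown function is composed with itself once per layer, and convexity is lost. This paper asks: *is every locally optimal activation a good one?*

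With a first-order penalty the answer is yes, at every depth and width. Describe an activation by the values that it outputs during the forward pass. Pre-activations and predictions are affine in these values, so the risk is convex. All the nonconvexity moves into the cost of interpolating the values. For a first-order penalty, the leading part of that cost is

$$\sum_{\text{neighboring knots}}\frac{(\Delta h)^2}{\Delta z}, \tag{2}$$

where $\Delta z$ is the distance between two knots and $\Delta h$ is the difference of their values. This expression is jointly convex as long as the knots keep their order. Moreover, the order of the knots places no restriction on the outputs of the last layer. Every ordering therefore contains a good activation, and one can descend towards it.

With a smoother penalty the answer is no. The cost of separating two nearly coincident knots compounds from layer to layer, and in a deep network it can outweigh the gain in risk.

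*a) Contributions:*

1) **Near-optimality at every depth (§III).** For $m=1$, under Assumption 1, every local minimizer satisfies an oracle inequality against all achievable predictions, and there are no bad valleys (Theorem 5). No genericity or lower bound on width is assumed. For *regular* networks (Definition 2) the constant is explicit and depends on depth only through the number of neurons (Corollary 6). A version holds for joint training (Theorem 7).

2) **Order one is the largest (§IV).** For every $m>1$, and every base with a smooth critical point, a sufficiently deep regular network has a bad strict local minimizer for all $\lambda>0$ (Theorem 9).

3) **The $H^2$ problem below the threshold (§V).** For regular networks with two hidden layers and smooth base and loss, stable self-consistent activations of bounded energy have small residuals (Theorem 10). By Theorem 9 this fails with three hidden layers. In the analytic case, gradient flow generically converges to a stable point (Corollary 11). Uniqueness fails for every regular network with at least two hidden layers: for squared loss, almost all labels and small $\lambda$, each partition of the training set has its own critical value (Theorem 12).

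*b) Relation to prior work:* From [1] we take the functional, its Euler–Lagrange equation, and the observation that activations agreeing at the operating points have the same forward pass. We do not use its contraction estimates. Representer theorems for deep splines [2] describe minimizers but not the landscape around them. Convergence results for Kolmogorov–Arnold networks (KANs) [3] treat wide two-layer models whose iterates stay near initialization [4], [5]. Curvature penalties for KANs are advocated in [6].

In weight space, guarantees for nonlinear networks typically need a layer about as wide as the sample is large [7], [8], [9]. Suboptimal local minima can persist at any width [10]. Auxiliary exponential neurons remove them [11], but may only move them to infinity [12]. Our functional is coercive, and Theorem 5 also excludes bad valleys. Our full-rank condition is the pyramidal condition of [7], without the wide layer.

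Several ingredients are borrowed. Hidden values serve as variables in lifted training [13]. Convexity on the cells of a hyperplane arrangement underlies the convex formulations of ReLU networks [14]. The convexity of (2) is of the kind used in displacement interpolation [15]. Theorem 9 is analogous to the bad minimum that weight decay creates in deep linear networks [16]. Corollary 11 combines the Łojasiewicz method [17] with saddle avoidance [18]. We know of no earlier near-optimality theorem for the local minima of a norm-penalized activation problem at arbitrary depth and width.

*c) Organization:* §II fixes the model. §III–§V state the results, and §VI discusses their scope. Appendix A contains the proofs for §III and §IV, and Appendix B those for §V.

## II. Preliminaries

A *layered network* computes $z_\ell=W_\ell h_{\ell-1}+b_\ell$ and $h_\ell=\sigma(z_\ell)$ for $1\le\ell\le L-1$, with $h_0=x$, and outputs $z_L=W_Lh_{L-1}+b_L$. It has widths $d_\ell$ and $N$ hidden neurons, and it is evaluated on $n$ training samples.

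The main theorem needs less structure. Call each evaluation of an activation on the training set a *site*, and number the sites $a=1,\dots,K$ in order of evaluation. We assume that

$$h_a=\sigma(z_a(h)),\qquad z_a\text{ affine in }h_1,\dots,h_{a-1},$$

and that the vector $F(h)$ of all predictions is affine in $h$. Different sites may use different activations, as the edges of a KAN do. In that case $\sigma$ is a tuple, $\sigma(z_a)$ refers to the component used at $a$, and squared norms are summed over components.

The resulting vector $h(\sigma)\in\mathbb R^K$ is the *trace* of $\sigma$, and $\mathcal L(\sigma)=\Lambda(F(h(\sigma)))$. The squared loss is $\Lambda(F)=\frac1{2n}\sum_i|F_i-y_i|^2$. We put $\|s\|_{H^m}=\|(1-\partial^2)^{m/2}s\|_{L^2}$, and local minimality refers to this norm.

If two sites use the same activation and have identical affine functions $z_a$, we delete the later one and substitute the value of the earlier one. We repeat this until no duplicates remain. The predictions are unchanged. A site is *terminal* if no pre-activation depends on its value.

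**Assumption 1.** (i) $\Lambda$ is finite, convex and nonnegative. (ii) $\sigma_{\rm base}$ is Lipschitz and has one-sided derivatives $\sigma'_\pm$ everywhere, with $|\sigma'_\pm(u)|\le\beta$ and $|\sigma_{\rm base}(u)-u\sigma'_\pm(u)|\le\beta$. (iii) The linear part of $F$ has the same range on the terminal coordinates as on all of $\mathbb R^K$.

Condition (ii) holds for ReLU, GELU, SiLU, softplus, tanh and affine functions. Condition (iii) is the precise meaning of reading the predictions from the last layer. It holds for every KAN. It also holds for every layered network in which no pre-activation beyond the first layer is independent of $\sigma$. In both cases deletions occur only within a layer, so $F$ depends on terminal sites alone.

By induction over the sites, $\sigma$ has trace $h$ exactly when $\sigma(z_a(h))=h_a$ for all $a$. The activations with a given trace thus form an affine space on which the risk is constant. This is the behavior class of [1].

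The hyperplanes $z_a=z_b$, for sites sharing an activation, cut $\mathbb R^K$ into finitely many open *chambers*. Their union is dense, and each of their points is a trace. Hence

$$\mathcal L_*:=\inf_\sigma\mathcal L(\sigma)=\inf_{Y\in\mathcal Y}\Lambda(Y),\qquad\mathcal Y:=F(\mathbb R^K).$$

**Definition 2** (Regular networks)**.** A layered network with one shared activation is *regular* if its $nd_1$ first-layer pre-activations are distinct and $W_2,\dots,W_L$ have full row rank.

If the inputs are distinct and $d_1\ge\dots\ge d_L$, almost all weights are regular. This includes width one, and the 784–128–64–10 architecture of [1]. In a regular network, right inverses $W_\ell^+$ let us choose $h$ so as to prescribe all later pre-activations and all predictions.

For $m=2$, with $C^1$ base and loss, $J_\lambda$ is $C^1$ and

$$\nabla J_\lambda(s)=\lambda s+\sum_ac_a\,G(\cdot-z_a),\qquad G(u)=\tfrac14(1+|u|)e^{-|u|}. \tag{3}$$

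Here $c_a$ is the backpropagated derivative of the risk with respect to $h_a$, and $(1-\partial^2)^2G=\delta_0$ [1]. The zeros of (3) are the self-consistent activations.

## III. The First-Order Problem

Throughout this section $m=1$. The full $H^1$ cost differs from (2) by an $L^2$ term and by the base activation, and it need not be convex on a chamber. We replace convexity by a differential inequality along suitably chosen segments.

Let $(z,h)$ be the pre-activations and the trace of some activation, and let $0<\gamma\le1$. A pair $(z^\circ,h^\circ)\in\mathbb R^K\times\mathbb R^K$ is a *$\gamma$-target* for $(z,h)$ if the sites of each activation can be ordered so that the consecutive gaps $g$ of $z$ and $g^\circ$ of $z^\circ$ satisfy

$$g\ge0,\qquad\gamma\le g^\circ\le g+\frac1{2K}. \tag{4}$$

So a target opens every gap but lengthens none by much.

**Lemma 3** (Dissipation)**.** *Let Assumption 1(ii) hold, and let $(z^\circ,h^\circ)$ be a $\gamma$-target for $(z,h)$. Put*

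$$(z_t,h_t)=(1-e^{-t})(z^\circ,h^\circ)+e^{-t}(z,h).$$

*Let $s_t$ be the correction of least $H^1$ norm with $(\sigma_{\rm base}+s_t)(z_{t,a})=h_{t,a}$ for all $a$. Then $t\mapsto s_t$ is continuous from $[0,\infty)$ to $H^1$, and the right derivative satisfies*

$$\frac{d^+}{dt}\|s_t\|^2\le-\frac14\|s_t\|^2+\frac{4KM^2}{\gamma},\qquad M:=|h^\circ|_\infty+\beta(1+|z^\circ|_\infty).$$

The last term does not depend on the current activation, however steep it is and however its knots collide. Targets can be chosen with the same uniformity.

**Lemma 4** (Bounded targets)**.** *Under Assumption 1(iii) there are $\gamma,C_0>0$, depending only on the affine maps $z$ and $F$, with the following property. For every trace $h$ and every $Y\in\mathcal Y$ there is $h^\circ$ such that $F(h^\circ)=Y$, the pair $(z(h^\circ),h^\circ)$ is a $\gamma$-target for $(z(h),h)$, and*

$$|z(h^\circ)|_\infty\le C_0,\qquad|h^\circ|_\infty\le C_0(1+|Y|).$$

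**Theorem 5** (Every local minimizer is nearly optimal)**.** *Let $m=1$ and let Assumption 1 hold. There is $C>0$, depending only on $z$, $F$ and $\beta$, such that the following holds for every $\lambda>0$, with*

$$\omega(\lambda):=\min_{Y\in\mathcal Y}\big\{\Lambda(Y)-\mathcal L_*+C\lambda(1+|Y|^2)\big\}.$$

*(i) Every local minimizer $\sigma=\sigma_{\rm base}+s$ of $J_\lambda$ satisfies*

$$\mathcal L(\sigma)-\mathcal L_*+\frac\lambda8\|s\|_{H^1}^2\le\omega(\lambda). \tag{5}$$

*(ii) Every activation is joined to one with $J_\lambda\le\mathcal L_*+5\omega(\lambda)$ by an $H^1$-continuous path along which $J_\lambda$ does not increase.*

We always have $\omega(\lambda)\to0$ as $\lambda\to0$. If $\Lambda$ attains its minimum on $\mathcal Y$, as the squared loss does, then $\omega(\lambda)=O(\lambda)$. In that case (5) also places all local minimizers, for all $\lambda$, in a single ball of $H^1$. For cross-entropy on a regular network, taking $Y$ to be $\log(1/\lambda)$ times the one-hot labels gives $\omega(\lambda)=O(\lambda\log^2(1/\lambda))$.

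A KAN has no parameters other than its edge functions. For KANs with edge functions in $\sigma_{\rm base}+H^1$, Theorem 5 therefore describes the whole training problem.

### A. An explicit constant

**Corollary 6.** *Consider a regular network under Assumption 1(i)–(ii). Let $\delta\in(0,\frac12]$ be a lower bound for the distances between first-layer pre-activations. Let $U$ bound their moduli and those of all biases, and let $\|W_\ell^+\|_{\infty\to\infty}\le\kappa$ for $\ell\ge2$. Then every local minimizer of $J_\lambda$ satisfies, for every $Y$,*

$$\mathcal L(\sigma)+\frac\lambda8\|s\|_{H^1}^2\le\Lambda(Y)+\frac{2\lambda(nN)^2}{\delta}(\kappa+\beta)^2\big(2+2U+|Y|_\infty\big)^2 .$$

No product of weight norms over the layers appears.

### B. Joint training

Now let the weights vary as well. Write $\theta=(W_1,b_1,\dots,b_L)$ and consider

$$J_\lambda+\frac\lambda2|\theta|^2+R(W_2,\dots,W_L), \tag{6}$$

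where $R$ is an arbitrary regularizer or constraint.

**Theorem 7** (Joint local minimizers)**.** *Consider a layered network with one shared activation and distinct inputs, under Assumption 1(i)–(ii). Take a local minimizer of (6) at which $W_2,\dots,W_L$ have right inverses of $\infty\to\infty$ norm at most $\kappa$. Then for every $Y$,*

$$\mathcal L\le\Lambda(Y)+C'\lambda(1+\kappa^2)(1+|Y|_\infty^2),$$

*where $C'$ depends only on the inputs, the widths and $\beta$.*

Suppose, for example, that $W_2,\dots,W_L$ are constrained to have orthonormal rows. Then every joint local minimizer has squared loss $O(\lambda)$, even at width one.

**Remark 8** (What cannot be improved)**.** Local minimizers need not be global. Take the network $\sigma(\sigma(x))$, the base $\sigma_{\rm base}(u)=u$, squared loss, and the data $(0,0),(1,1)$. Then $\min J_\lambda=0$. By the direct method, $J_\lambda$ also attains a minimum on the half-space $\sigma(0)\ge\sigma(1)$. The risk is at least $\frac18$ on the boundary, and it vanishes if $\sigma(u)=1-u$ on $[0,1]$. For small $\lambda$ the minimum is therefore interior. It has $s(0)-s(1)\ge1$, and hence $J_\lambda\ge\lambda/4$.

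Assumption 1(iii) cannot be dropped. Take $h_1=\sigma(0)$, $h_2=\sigma(h_1)$ and the risk $(h_1-1)^2+(h_2-5)^2$. The same argument on $\sigma(0)\le0$ gives a local minimizer of risk at least $1$ for all small $\lambda$, although $\mathcal L_*=0$.

## IV. Smoother Penalties Create Traps

For $m>1$, the space $H^m$ embeds in $C^{0,\alpha}$ for some $\alpha\in(\frac12,1]$. We may take $\alpha=1$ if $m>\frac32$, and any $\alpha\in(\frac12,m-\frac12)$ otherwise. Since $\alpha>\frac12$, the inequality

$$\alpha+\alpha^2+\dots+\alpha^{L-2}>1 \tag{7}$$

holds for all large $L$.

**Theorem 9** (Order one is the largest)**.** *Let $m>1$, and let $L$ satisfy (7). Let $\sigma_{\rm base}$ be Lipschitz, with $|\sigma'_{\rm base}(u)|=O(|u-u_0|)$ near some point $u_0$. There is a regular network with $L-1$ hidden layers, two samples and squared loss such that $\sigma_{\rm base}$ is a strict local minimizer of $J_\lambda$ for every $\lambda>0$. Its risk is $\frac12$, that of the best constant predictor, whereas $\mathcal L_*=0$.*

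ReLU, GELU and SiLU satisfy both this hypothesis and Assumption 1(ii). For these bases, the same network is trapped under $H^m$ and obeys Theorem 5 under $H^1$. For $m>\frac32$, and in particular for the penalty of [1], three hidden layers suffice.

## V. The Second-Order Problem Below the Threshold

In this section $m=2$ and the network is regular. We assume that $\sigma_{\rm base}$ is $C^2$ with bounded first and second derivatives, and that $\Lambda\ge0$ is $C^2$ with bounded Hessian.

With one hidden layer and a convex loss, $J_\lambda$ is strictly convex. With three or more, Theorem 9 supplies traps. The remaining case, two hidden layers, is the depth used in the experiments of [1].

### A. Stable activations fit the data

Call a self-consistent activation *stable* if the second variation of $J_\lambda$ is nonnegative in every direction in $C_c^\infty(\mathbb R)$. Local minimizers are stable.

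**Theorem 10** (Two hidden layers)**.** *Let $L=3$. For every $E>0$ there is $C_E$ such that, for all $\lambda\in(0,1]$, every stable self-consistent activation with $J_\lambda\le E$ satisfies*

$$|\nabla\Lambda(F)|\le C_E\lambda^{1/6}.$$

*Its risk is therefore $O(\lambda^{1/3})$ for squared loss and $O(\lambda^{1/6})$ for cross-entropy.*

The destabilizing perturbation tilts $\sigma$ at one knot and moves that knot along the new slope. The move is resisted by $\sigma''$, which could be very large where knots cluster. A first integral of the Euler–Lagrange equation provides the bound on $\sigma''$ that is needed.

Let $X$ be the separable Banach space of those $s\in H^2\cap C^2$ for which $s''$ vanishes at infinity, with norm $\|s\|_{H^2}+\|s''\|_\infty$.

**Corollary 11** (Global convergence)**.** *Let $L=3$, let $\sigma_{\rm base}$ and $\Lambda$ also be real analytic, and fix $\lambda\in(0,1]$. For every $s_0\in X$, the flow $\dot s=-\nabla J_\lambda(s)$ converges in $X$ to a self-consistent activation. For $s_0$ outside a meagre subset of $X$ the limit is stable. It then satisfies Theorem 10 for any $E\ge J_\lambda(s_0)$.*

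This applies to GELU with either loss. It requires neither large width nor a start near a solution.

### B. One self-consistent activation per partition

For a partition $P$ of the samples, let $\bar y_B$ be the mean label of a block $B$, and put

$$V_P=\frac1{2n}\sum_{B\in P}\sum_{i\in B}|y_i-\bar y_B|^2 .$$

**Theorem 12** (Multiplicity is unavoidable)**.** *Consider any regular network with at least two hidden layers, and the squared loss. For almost every choice of labels there are $C,\lambda_1>0$ such that, for every $\lambda<\lambda_1$ and every partition $P$, the functional $J_\lambda$ has a critical value in $[V_P,V_P+C\lambda]$. These intervals are disjoint. Hence the number of self-consistent activations is at least the Bell number $B_n=n^{(1-o(1))n}$.*

## VI. Discussion

*a) What the results say:* Uniqueness does not survive at small $\lambda$, but near-optimality can. The order of the penalty, which fixes the type of spline, also decides whether local search can be trapped. Order one is safe at every depth, and no higher order is. Its splines have corners, and for the Dirichlet energy they are piecewise linear. This gives an optimization argument for activations with corners, complementing the robustness argument of [1].

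*b) Limitations:* The results concern training risk, and the constants grow with the sample. Theorem 5 gives descent paths but no running time. Attention and normalization layers are not affine and are not covered. We have not treated orders below one, or the least depth at which traps appear for $1<m<2$. The networks in Theorem 9 are specially tuned, and we do not know whether the $H^2$ problem has traps for generic deep networks. We do not claim that the exponent $\frac16$ is optimal.

## Appendix A
## Proofs for §III and §IV

*Proof of Lemma 3.* We suppress $t$, use dots for right derivatives, and put $Q=\|s_t\|^2$. The correction must take the values $v_a=h_a-\sigma_{\rm base}(z_a)$. With the appropriate one-sided derivative, $\dot v_a=-v_a+w_a$, where

$$w_a=h_a^\circ-\sigma'_\pm(z_a)z_a^\circ-\big(\sigma_{\rm base}(z_a)-z_a\sigma'_\pm(z_a)\big).$$

Thus $|w_a|\le M$. Also $v_a^2\le Q/2$, because $\|s\|_\infty^2\le\frac12\|s\|_{H^1}^2$. Each gap satisfies $\dot g=g^\circ-g$. So (4) persists, and all gaps are positive for $t>0$.

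The least-norm interpolant solves $s''=s$ away from the sites. A half-line beyond an extreme site $a$ contributes $v_a^2$ to $Q$. A gap of length $g>0$ between sites $a$ and $b$ contributes

$$E=\frac{v_-^2}{2\tau}+\frac{v_+^2\tau}{2},\qquad v_\pm=v_a\pm v_b,\quad\tau=\tanh\frac g2 .$$

Put $w_\pm=w_a\pm w_b$. From (4) and $\sinh g=2\tau/(1-\tau^2)\ge g$ we obtain

$$\dot\tau=\frac{(1-\tau^2)(g^\circ-g)}2\le\frac1{4K},\qquad-\frac{\dot\tau}\tau=\frac{g-g^\circ}{\sinh g}\le1-\frac{\gamma(1-\tau^2)}{2\tau}.$$

The derivative of the first term of $E$ is therefore at most

$$-\frac{v_-^2}{4\tau}-\frac{\tau+\gamma(1-\tau^2)}4\Big(\frac{v_-}\tau\Big)^2+w_-\frac{v_-}\tau\ \le\ -\frac{v_-^2}{4\tau}+\frac{w_-^2}\gamma,$$

since $\tau+\gamma(1-\tau^2)\ge\gamma$. The derivative of the second term is at most

$$-v_+^2\tau+v_+w_+\tau+\frac{v_+^2}{8K}\ \le\ -\frac{v_+^2\tau}2+\frac{w_+^2}2+\frac Q{4K}.$$

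As $w_-^2+w_+^2\le4M^2$, it follows that

$$\dot E\le-\frac E2+\frac{4M^2}\gamma+\frac Q{4K}. \tag{8}$$

Suppose instead that $g=0$ at $t=0$. Then $v_-=0$ because $h$ is a trace, and the gap contributes $E=0$. For small $t$ we have $v_-=tw_-+o(t)$ and $\tau=tg^\circ/2+o(t)$. Thus $\dot E=w_-^2/g^\circ+v_+^2g^\circ/4$ at $t=0$. Since $\gamma\le g^\circ\le1/(2K)$ here, (8) holds again.

A half-line term has derivative at most $-v_a^2+M^2$. An activation with $k$ sites has $k-1$ gaps and two half-lines. Summing all contributions gives $\dot Q\le-Q/2+Q/4+4KM^2/\gamma$.

The same formulas show that $Q$ is continuous on $[0,\infty)$. Let $t_k\to t$. Weak convergence in $H^1$ implies locally uniform convergence. Hence every weak limit point of $(s_{t_k})$ interpolates the data at time $t$, and its squared norm is at most $Q(t)$. It must be $s_t$. Since the norms converge, the convergence is strong. □

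*Proof of Lemma 4.* Choose a chamber whose closure contains $h$. It orders the sites of each activation. The gaps are affine functions $g(\cdot)$ that are positive on the chamber.

By the Minkowski–Weyl theorem, the closure is the sum of a compact polytope and a cone. Write $h=p+r$ accordingly. The linear part of each gap is nonnegative on the cone, so $0\le g(p)\le g(h)$.

Fix a point $c$ of the chamber, and $\epsilon\in(0,1]$ with $\epsilon g(c)\le1/(2K)$ for every gap. The point $h'=(1-\epsilon)p+\epsilon c$ lies in a bounded set that depends only on the chamber, and

$$\epsilon g(c)\le g(h')\le g(h)+\frac1{2K}.$$

By Assumption 1(iii), a change of size $O(1+|Y|)$ in the terminal coordinates of $h'$ produces $h^\circ$ with $F(h^\circ)=Y$. This change moves no pre-activation. There are finitely many chambers, so the constants can be chosen uniformly. □

*Proof of Theorem 5.* Let $\sigma$ have trace $h$, let $Y\in\mathcal Y$, and apply Lemma 3 to the target from Lemma 4. Since $z$ is affine, $z_t=z(h_t)$. Hence $\sigma_t=\sigma_{\rm base}+s_t$ has trace $h_t$. Its predictions move along the segment towards $Y$, so convexity gives $\frac{d^+}{dt}\mathcal L(\sigma_t)\le\Lambda(Y)-\mathcal L(\sigma_t)$. Therefore

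$$\frac{d^+}{dt}J_\lambda(\sigma_t)\le\Lambda(Y)-\mathcal L(\sigma_t)-\frac\lambda8\|s_t\|^2+\frac{2\lambda KM^2}\gamma . \tag{9}$$

Choose $C$ so that $2KM^2/\gamma\le C(1+|Y|^2)$ for all $Y$, and then take $Y$ attaining $\omega(\lambda)$.

Along the segment from $\sigma$ to $\sigma_0$ the trace is constant. The penalty decreases strictly along it unless $\sigma=\sigma_0$.

(i) A local minimizer therefore equals $\sigma_0$. By continuity of the path, the left side of (9) is nonnegative at $t=0$. This is (5).

(ii) Since $\mathcal L\ge\mathcal L_*$, the right side of (9) is at most $\omega-\frac14(J_\lambda(\sigma_t)-\mathcal L_*)$. This is at most $-\omega/4<0$ while $J_\lambda\ge\mathcal L_*+5\omega$. Follow the segment to $\sigma_0$, and then follow $\sigma_t$ until $J_\lambda\le\mathcal L_*+5\omega$. This takes finite time. □

*Proof of Corollary 6.* Here $K=nN$. Put $\gamma=\delta/K$, and order the sites by their current pre-activations, breaking ties arbitrarily. Leave the first-layer sites in place.

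Suppose two consecutive first-layer sites are at distance $D\ge\delta$, with $k\le K$ gaps between them. Set $g^\circ=\gamma+(1-k\gamma/D)g$ on these gaps. The new gaps still sum to $D$. Outside the extreme first-layer sites, set $g^\circ=\gamma$. Then (4) holds and $|z^\circ|_\infty\le U+1$.

For each sample, put $h^\circ_{\ell-1}=W_\ell^+(z^\circ_\ell-b_\ell)$ for $2\le\ell\le L$, with $z_L^\circ=Y$. Then $z(h^\circ)=z^\circ$, $F(h^\circ)=Y$ and $M\le(\kappa+\beta)(2+2U+|Y|_\infty)$. Now apply (9) at $t=0$. □

*Proof of Theorem 7.* Hold $W_2,\dots,W_L$ fixed. Then $z$ and $F$ are linear in $(\theta,h)$.

Since the inputs are distinct, equality of two first-layer pre-activations defines a proper linear hyperplane in the space of $(W_1,b_1)$. In each of the resulting open cones, fix a point of norm at most one whose first-layer pre-activations lie in $[-\frac1{4K},\frac1{4K}]$. Let $\delta\in(0,\frac1{2K}]$ be a lower bound for the first-layer gaps at all these finitely many points.

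Let $(W_1^\circ,b_1^\circ)$ be the chosen point of a cone whose closure contains $(W_1,b_1)$, and put $b_\ell^\circ=0$ for $\ell\ge2$. Order all sites by their current pre-activations, breaking ties consistently with that cone. In the target, space the later sites equally between consecutive first-layer sites, and at spacing $\delta/K$ outside them. All target gaps lie in $[\delta/K,1/(2K)]$, so (4) holds with $\gamma=\delta/K$. Also $|z^\circ|_\infty\le1$. Right inverses give $h^\circ$ with $|h^\circ|_\infty\le\kappa(1+|Y|_\infty)$.

Move $(\theta,h)$ towards $(\theta^\circ,h^\circ)$ as in Lemma 3. Inequality (9) holds as before. The term $\frac\lambda2|\theta|^2$ has derivative $\lambda\langle\theta,\theta^\circ-\theta\rangle\le\lambda/4$. Local minimality at $t=0$ gives the claim. □

*Proof of Theorem 9.* Take scalar inputs $0,1$ with labels $1,-1$, and widths $d_1=2$, $d_2=\dots=d_L=1$. Let $W_1=(1,1)^\top$ and $b_1=(0,2)^\top$. Let $W_2$ be a nonzero row orthogonal to the difference of the two first-layer outputs under $\sigma_{\rm base}$. Put $W_\ell=1$ for $\ell\ge3$.

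Choose the remaining biases so that, under $\sigma_{\rm base}$, both samples have $z_\ell=u_0$ for $2\le\ell\le L-1$ and $z_L=0$. The network is regular, so $\mathcal L_*=0$.

Let $t=\|s\|_{H^m}$ be small. By induction, $|z_\ell-u_0|\le Ct$ for both samples and $2\le\ell\le L-1$. Let $\Delta_\ell$ be the distance between the two samples' values of $z_\ell$. Then $\Delta_2\le Ct$, and

$$\Delta_{\ell+1}\le Ct\Delta_\ell+Ct\Delta_\ell^\alpha .$$

The first term comes from $\sigma_{\rm base}$ and the second from $s$. Hence $\Delta_L\le Ct^p$, where $p=1+\alpha+\dots+\alpha^{L-2}>2$. Finally,

$$\mathcal L=\tfrac12+\tfrac14(F_1^2+F_2^2)-\tfrac12(F_1-F_2)\ge\tfrac12-Ct^p .$$

So $J_\lambda\ge\frac12-Ct^p+\frac\lambda2t^2>\frac12$ for all sufficiently small $t>0$. □

## Appendix B
## Proofs for §V

*Proof of Theorem 10.* Constants implied by $\lesssim$ may depend on $E$, the network, the loss and the base, but not on $\lambda$ or $\sigma$.

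Write $u_i$ and $z_i$ for the first-layer and second-layer pre-activation vectors of sample $i$. Let $\delta\in(0,1]$ be a lower bound for the distances between first-layer sites. The coefficients in (3) are

$$q_i=W_3^\top\nabla_{F_i}\Lambda\ \text{ at }z_i,\qquad p_i=W_2^\top\big(q_i\odot\sigma'(z_i)\big)\ \text{ at }u_i .$$

Below, $a$ and $b$ index second-layer sites. Put $\rho=\max_a|q_a|$. Since $W_3^\top$ is injective, it suffices to prove $\rho\lesssim\lambda^{1/6}$.

The energy bound gives $\|s\|_{H^2}\lesssim\lambda^{-1/2}$. It also gives $\rho\lesssim1$, because a nonnegative function with bounded Hessian satisfies $|\nabla\Lambda|^2\lesssim\Lambda$. We may therefore assume that $\rho\ge\lambda^{1/2}$ and $w:=\lambda^{1/3}\le\delta/2$.

*Step 1: slopes.* Test (3) against a fixed bump that equals one at one first-layer site and vanishes at the others. This gives $|p_i|\lesssim\rho+\lambda\|s\|_{H^2}\lesssim\rho$. Since $W_2^\top$ is injective and $\sigma'_{\rm base}$ is bounded,

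$$|q_a\sigma'(z_a)|+|q_as'(z_a)|\lesssim\rho\quad\text{for all }a. \tag{10}$$

*Step 2: curvature.* The function $s$ is $C^2$ and solves $s''''-2s''+s=0$ between knots. Consequently

$$T=s'''s'-\tfrac12(s'')^2-(s')^2+\tfrac12s^2$$

is constant between knots. At a knot $x$ that is not a first-layer site, $T$ jumps by $-\lambda^{-1}\sum_{z_a=x}q_as'(x)$. By (10), this jump is $O(1/\lambda)$.

Each component of the complement of the first-layer sites contains a knot-free interval of length $\delta/(K+1)$. On that interval $s$ lies in a four-dimensional translation-invariant solution space. Equivalence of norms gives $|T|\lesssim\|s\|_{H^2}^2\lesssim1/\lambda$ there. Crossing at most $K$ jumps within the component, we get $|T|\lesssim1/\lambda$ at every point that is not a knot.

Let $x_0$ maximize $|s''|$. Then $s'''(x_0-)\,s'''(x_0+)\le0$, so at least one of the two one-sided limits of $s'''s'$ at $x_0$ is nonpositive. Evaluating $T$ on that side gives

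$$\tfrac12s''(x_0)^2\le|T|+\tfrac12s(x_0)^2\lesssim1/\lambda.$$

Thus $\|\sigma''\|_\infty\lesssim\lambda^{-1/2}$.

*Step 3: second variation.* A direction $\eta$ changes $z_i$ at the rate $Z_i^\eta=W_2\eta(u_i)$. It changes $F_i$ at the rate $F_i^\eta=W_3(\eta(z_i)+\sigma'(z_i)\odot Z_i^\eta)$. The second variation is the symmetric form

$$\begin{aligned}B(\eta,\xi)={}&\nabla^2\Lambda[F^\eta,F^\xi]+\lambda\langle\eta,\xi\rangle_{H^2}\\&+\sum_bq_b\big(\eta'(z_b)Z_b^\xi+\xi'(z_b)Z_b^\eta+\sigma''(z_b)Z_b^\eta Z_b^\xi\big).\end{aligned}$$

Fix $a$ with $|q_a|=\rho$. By (10), $|\sigma'(z_a)|\lesssim1$. By regularity there is $\eta\in C_c^\infty$, depending only on $a$ and the network, with $Z^\eta_a=1$ and $Z_b^\eta=0$ for $b\ne a$. Then $|F^\eta|\lesssim1$, and Step 2 gives

$$B(\eta,\eta)\lesssim1+\rho\lambda^{-1/2}\lesssim\rho\lambda^{-1/2}.$$

Fix $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. If $z_a$ is within distance $w$ of a first-layer site $u$, put $\xi(x)=(x-u)\chi((x-u)/w)$. Otherwise put $\xi(x)=(x-z_a)\chi(2(x-z_a)/w)$.

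In both cases $\xi$ vanishes at all first-layer sites, so $Z^\xi=0$. Moreover $\xi'(z_a)=1$, $\|\xi\|_\infty\lesssim w$ and $\|\xi\|_{H^2}^2\lesssim1/w$. Hence

$$B(\xi,\xi)\lesssim w^2+\lambda/w\lesssim\lambda^{2/3},\qquad B(\eta,\xi)=q_a+O(\lambda^{1/3}).$$

Stability gives $B(\eta,\xi)^2\le B(\eta,\eta)B(\xi,\xi)$. Therefore $\rho\lesssim\lambda^{1/3}+(\rho\lambda^{1/6})^{1/2}$, which implies $\rho\lesssim\lambda^{1/6}$.

For squared loss, $\Lambda=\frac n2|\nabla\Lambda|^2$. For cross-entropy, the probability $\pi_i$ of the correct class satisfies $1-\pi_i\le n|\nabla\Lambda|$ and $\pi_i\ge e^{-nE}$. The claim then follows from $-\log\pi_i\le(1-\pi_i)/\pi_i$. □

*Proof of Corollary 11.* Write (3) as $\nabla J_\lambda(s)=\lambda s+\Gamma(c(s),z(s))$, where $\Gamma(c,z)=\sum_ac_aG(\cdot-z_a)$. Unmarked norms are $H^2$ norms. Constants may now depend on $\lambda$.

Since $G\in H^3$ and $G'''$ is bounded, $\Gamma$ is $C^1$ into $H^2$ and locally Lipschitz into $X$. On bounded subsets of $X$, the map $s\mapsto(c(s),z(s))$ is Lipschitz for the $H^2$ norm. Thus $\nabla J_\lambda$ is Lipschitz on such sets for both norms.

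*Convergence.* Along the flow $J_\lambda$ decreases. So $\|s_t\|$ stays bounded, and $(c,z)$ stays in a compact box. The formula

$$s_t=e^{-\lambda t}s_0-\int_0^te^{-\lambda(t-r)}\,\Gamma(c(s_r),z(s_r))\,dr$$

shows that the orbit is global and precompact in $X$. By LaSalle's principle, $\nabla J_\lambda(s_t)\to0$. Let $J_\infty=\lim J_\lambda(s_t)$.

The function $j(c,z)=J_\lambda(-\Gamma(c,z)/\lambda)$ is $C^1$. It is subanalytic, because $G$ is piecewise analytic and $\|\Gamma\|^2=\sum c_ac_bG(z_a-z_b)$. The Łojasiewicz inequality [17] states that near any point $\pi$ such a function satisfies $|j-j(\pi)|^\vartheta\le C|\nabla j|$ for some $\vartheta\in[\frac12,1)$. By compactness, $|j-J_\infty|^\vartheta\le C|\nabla j|$ holds on our box wherever $|j-J_\infty|$ is small.

Put $\tilde s_t=-\Gamma(c(s_t),z(s_t))/\lambda=s_t-\nabla J_\lambda(s_t)/\lambda$. The Lipschitz bound gives

$$\|\nabla J_\lambda(\tilde s_t)\|\le C\|\nabla J_\lambda(s_t)\|,\qquad|J_\lambda(\tilde s_t)-J_\lambda(s_t)|\le C\|\nabla J_\lambda(s_t)\|^2 .$$

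The chain rule gives $|\nabla j|\le C\|\nabla J_\lambda(\tilde s_t)\|$. Hence $(J_\lambda(s_t)-J_\infty)^\vartheta\le C\|\nabla J_\lambda(s_t)\|$ for large $t$. Unless the orbit is stationary, it follows that

$$\|\dot s_t\|\le-C\frac d{dt}(J_\lambda(s_t)-J_\infty)^{1-\vartheta}.$$

The orbit thus has finite length in $H^2$. By precompactness it converges in $X$.

*Unstable limits.* Let $s^*$ be a critical point. Take $s,\bar s$ tending to $s^*$ in $X$, and let $z,\bar z,z^*$ be the corresponding pre-activations at one site. The embedding $H^2\subset C^{1,1/2}$ gives

$$\sigma'(z)-\bar\sigma'(\bar z)=(s-\bar s)'(z^*)+(\sigma^*)''(z^*)(z-\bar z)+o(\|s-\bar s\|).$$

All other ingredients of (3) are $C^1$ on $H^2$. Consequently

$$\nabla J_\lambda(s)-\nabla J_\lambda(\bar s)=A(s-\bar s)+o(\|s-\bar s\|), \tag{11}$$

where $A-\lambda I$ has finite rank. The operator $A$ represents the form $B$, so it is self-adjoint.

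Suppose $s^*$ is unstable. Let $\Pi\neq0$ be the projection onto the negative eigenspaces of $A$, and let $-\nu<0$ bound their eigenvalues from above. Choose a closed ball $\mathcal U\subset X$ around $s^*$ on which the remainder in (11) is at most $\frac\nu4\|s-\bar s\|$.

For the difference $d$ of two orbits in $\mathcal U$, put $\Psi(d)=\|\Pi d\|^2-\|d-\Pi d\|^2$. Whenever $\Psi>0$,

$$\dot\Psi\ge2\nu\|\Pi d\|^2-\tfrac\nu2\|d\|^2\ge\nu\Psi .$$

Two orbits that start with $\Psi>0$ therefore cannot both remain in $\mathcal U$. Since $X$ is dense in $H^2$, some $e\in X$ has $\Psi(e)>0$. The closed set of points whose forward orbits remain in $\mathcal U$ meets each line parallel to $e$ at most once. So it is nowhere dense.

The interiors of countably many such balls cover all unstable critical points. An orbit converging to one of these points lies, at some integer time, in one of the corresponding nowhere dense sets. The time-$k$ maps of a locally Lipschitz flow are continuous and open, so they pull closed nowhere dense sets back to nowhere dense sets. The exceptional initial data therefore form a meagre set. □

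*Proof of Theorem 12.* We use the minimax principle [19, Theorem 2.9] in the following form. Let $J$ be a $C^1$ functional on a Hilbert space that satisfies the Palais–Smale condition. Consider all continuous maps $f$ from a closed Euclidean ball into the space, with prescribed boundary values. If $\inf_f\max J\circ f$ exceeds the maximum of $J$ on those boundary values, then it is a critical value.

The Palais–Smale condition holds for $J_\lambda$. A bound on $J_\lambda$ bounds $s$, and hence $(c,z)$. The sum in (3) then ranges over a precompact set, so $\nabla J_\lambda(s_k)\to0$ forces a subsequence to converge.

Let $w_j$ be the columns of $W_L$. We first arrange that we work only with nonzero columns. Let $\mathcal J=\{j:w_j\ne0\}$, which is nonempty. Below, $j$ ranges over $\mathcal J$. The other neurons of the last hidden layer do not affect the predictions.

For almost all labels the following two conditions hold.

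- The numbers $V_P$ are distinct, since they are distinct quadratic forms in the labels.
- For every $j$ and all sets of samples $\emptyset\ne I\subsetneq B$, we have $\sum_{i\in I}\langle w_j,\bar y_B-y_i\rangle\ne0$. Each such expression is a nonzero linear form in the labels.

Fix $P$, and choose a representative in each block. Write $B(i)$ for the block of $i$. Let $\zeta=(\zeta_{ij})$ range over the closed unit ball of the space of arrays that vanish when $i$ is a representative.

Choose centers $Z_{B,j}$ whose windows $[Z_{B,j}-2,Z_{B,j}+2]$ are disjoint and avoid the first-layer sites. In the last hidden layer, prescribe the pre-activations

$$z_{ij}=Z_{B(i),j}+\zeta_{ij}.$$

Prescribe all other hidden pre-activations beyond the first layer at fixed distinct points, away from the windows and the first-layer sites. Right inverses then determine suitable values at all sites of layers $1,\dots,L-2$. These values are affine in $\zeta$.

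Choose constants $h_{B,j}$ with $\sum_jh_{B,j}w_j+b_L=\bar y_B$. Using fixed cutoff functions, we obtain activations $\sigma^0_\zeta\in\sigma_{\rm base}+H^2$, affine in $\zeta$, that take the prescribed values and equal $h_{B,j}$ on the corresponding window. Each has risk $V_P$.

If $P$ consists of singletons, this shows that $\inf J_\lambda\le C\lambda$. The infimum is a critical value by the Palais–Smale condition. For any other $P$, put

$$\nu_\zeta=\frac1n\sum_{i,j}\langle w_j,\bar y_{B(i)}-y_i\rangle\,\delta_{z_{ij}}.$$

If $\zeta\ne0$, then for some $B$ and $j$ the set $I=\{i\in B:\zeta_{ij}=0\}$ is a nonempty proper subset of $B$. So $\nu_\zeta$ has a nonzero atom at $Z_{B,j}$.

Let $\phi\ne0$ be smooth, even and supported in $[-\frac12,\frac12]$. Define

$$\sigma_\zeta=\sigma_\zeta^0-t\,\phi*\phi*\nu_\zeta .$$

The added term is supported in the windows, so it changes no hidden pre-activation. Its supremum is at most $t\|\phi\|_{L^2}\|\phi*\nu_\zeta\|_{L^2}$. Expanding the squared loss shows that, for one fixed small $t>0$ and all $\zeta$,

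$$\mathcal L(\sigma_\zeta)\le V_P-\frac t2\|\phi*\nu_\zeta\|_{L^2}^2 .$$

A convolution of nonzero compactly supported measures is nonzero. By continuity, the subtracted term is therefore bounded away from zero on the sphere $|\zeta|=1$. Hence $J_\lambda(\sigma_\zeta)\le V_P+C\lambda$ on the ball, and $\max_{|\zeta|=1}J_\lambda(\sigma_\zeta)<V_P$ for small $\lambda$.

Now let $f$ be any continuous family of activations on the ball that agrees with $\sigma_\zeta$ on the sphere. Send $\zeta$ to the array of differences, computed under $f(\zeta)$, between $z_{ij}$ and the corresponding pre-activation of the representative of $B(i)$. This map is continuous and is the identity on the sphere. By Brouwer's theorem it has a zero. At that zero the predictions are constant on each block, so $J_\lambda\ge V_P$.

The minimax level thus lies in $[V_P,V_P+C\lambda]$ and is a critical value. There are finitely many partitions, so $C$ and $\lambda_1$ can be chosen uniformly, with the intervals disjoint. □
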